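# Overlapping memoryless controllers reproduce centralized symbolic control under fast sampling, up to a universal disturbance factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost when a centralized symbolic controller is replaced by local lookup tables on overlapping sets of state variables. We consider continuous time nonlinear networks with at least two bounded inputs. Each input drives one scalar state, with a range at least 500 times the disturbance bound on that state. Each subsystem observes the variables in the equation of its driven state, every variable is observed by some subsystem, and the observations of driven states form a strongly connected graph.

We prove that any finite-memory centralized controller which tolerates 500 times the disturbance on the driven states, plus an arbitrarily small margin, can be reproduced by memoryless, time-invariant local controllers. Trajectories are reproduced to any accuracy, up to a change of time. The constant does not depend on the network, the controller or the accuracy. With arbitrarily small enlargements of the sets involved, safety, recurrence and persistence carry over from every initial state of the centralized domain. Other temporal logic properties without the next operator carry over outside a set of arbitrarily small measure. The construction requires very fast sampling and very fine partitions.

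## I. Introduction

In symbolic control, a controller is synthesized on a finite model of a continuous system and then refined [2]. For a single controller that reads the whole state, this costs only an arbitrarily small robustness margin [3]. The finite model grows exponentially with the dimension, so large systems are decomposed.

Meyer, Girard and Witrant [1] introduced decompositions in which subsystems share state variables. Each local controller is a table indexed by the symbols of a few variables, with no memory, clock or message. On a ring of four rooms, their experiments give an empty safety domain when each controller reads one room. When it also reads the two adjacent rooms, they recover 143480 of the 145180 cells of the centralized domain. This raises a general question. Can so little overlap suffice for large, strongly coupled nonlinear networks? The question also arises for reachability and temporal logic, which [1] leaves for future work.

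Several later works reduce or quantify the conservatism of decomposition. Abstraction refinement with overlapping subsystems is developed in [4]. Almost maximal compositional safety controllers for linear systems are obtained in [5], with interconnections treated as disturbances. In [6], the maximal controller is recovered by a final synthesis step on the composed system. In linear-quadratic control, the loss decays as the observation radius grows [7], [8]. Safety filters are approximated locally by a two-time-scale design in [9].

It is also classical that controllers can signal through the plant [10], in particular through low-order digits [11], [12], and that time-varying feedback removes decentralization obstacles in suitably connected linear systems [13], [14]. The digit argument, however, needs a noise level that shrinks as the amount of encoded information grows. A disturbance of fixed size allows only a bounded number of digits to be written per step, however fast one samples. A memoryless controller has no other place to accumulate what it receives.

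In this paper, we show that 48 symbols per subsystem are enough. Under the assumptions summarized in the abstract, Theorem 7 reproduces any centralized symbolic controller with tables of the form used in [1]. The price is a factor 500 on the disturbances of the directly driven states, plus an arbitrarily small margin. No stability, monotonicity or small-gain property is needed. To our knowledge, no bound independent of the network and of the controller was previously known for this class of local controllers.

The proof rests on two ideas.

1. **The global state is guessed, not transmitted.** As the driven states move, their intermediate digits run through all possible guesses. A three-valued flag suffices to detect that all guesses are equal and correct.
2. **The centralized memory is stored as a direction of motion.** Two driven states follow one of several families of parallel lines. At most two families meet at any point, so one bit identifies the current family.

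The flags implement the standard collect-and-broadcast pattern of distributed computing [15]. The second idea is related to the simulation of automata by piecewise constant vector fields [16] and to control with a guide [17].

The result concerns what overlapping controllers can achieve. It starts from a centralized controller and does not reduce the cost of synthesis.

The paper is organized as follows. Section II presents the systems and controllers. Section III implements a bounded-memory supervisor with local tables. Section IV removes the bound on memory and proves the main theorem. Section V compares specifications and decompositions, and discusses complexity. Section VI treats the ring of rooms.

## II. Preliminaries

Throughout, $|\cdot|$ is the maximum norm (or the cardinality of a finite set) and $\mathbb B$ is the closed unit ball.

### A. System description

The state is $x=(y,z)\in\mathbb R^m\times\mathbb R^{n-m}$, with $2\le m\le n$. The system $S$ is

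$$
\dot y_j=g_j(x)+h_j(x)u_j+w_j\quad(j=1,\dots,m),\qquad \dot z\in\Phi(x), \tag{1}
$$

where $u_j\in[0,1]$, $|w_j|\le\omega_j$ and $\omega_j>0$. We call $y_j$ the *carrier* of subsystem $j$. Examples are the temperature of a heated room and the velocity of a vehicle. The variables $z$ may be coupled arbitrarily and may have disturbances of any size.

Let $\mathcal X$ and $\mathcal X'$ be compact boxes with $\mathcal X\subset\operatorname{int}\mathcal X'$. The maps $g_j,h_j,\Phi$ are continuous on $\mathcal X'$, and $\Phi$ has nonempty compact convex values. We extend them to $\mathbb R^n$ by composition with the coordinatewise projection $\pi$ onto $\mathcal X'$. This is only a convenience, since the trajectories in the main theorem stay in $\operatorname{int}\mathcal X'$.

Subsystem $j$ chooses $u_j$ and observes a set $I_j$ of state coordinates, called its *window*. A subsystem with several inputs is treated as several subsystems with the same window.

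**Assumption 1.** Every coordinate belongs to some window. The window $I_j$ contains $y_j$ and the coordinates on which $g_j$ and $h_j$ depend.

**Assumption 2.** The directed graph with an edge $i\to j$ whenever $y_i$ belongs to $I_j$ is strongly connected.

**Assumption 3.** For all $j$, $h_j\ge500\,\omega_j$ on $\mathcal X'$.

Let $F^+(x,u)$ be the set of velocities allowed by (1) when each $\omega_j$ is replaced by $500\,\omega_j$, with $\Phi$ unchanged. For a fixed $\delta>0$, the comparison system $S^+_\delta$ is

$$
\dot x\in F^+(x,u)+\delta\mathbb B .
$$

Let $M\ge1$ bound its velocities. Let $\chi$ be a common nondecreasing modulus of continuity in $x$ for $\Phi$ and for all the maps $g_j+h_ju_j$, $u_j\in[0,1]$.

### B. Local and centralized controllers

A *local controller* consists of a period $\tau$, a finite partition of each coordinate axis into intervals, and one table per subsystem. At each sampling instant, table $j$ maps the intervals containing the coordinates in $I_j$ to a value $u_j$, which is held for one period. This is the composition rule of [1], with single-valued tables.

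A *centralized symbolic controller* $\mathcal K$ for $S_\delta^+$ consists of a period $H$, a finite set of modes $Q$, and a set of initial modes $Q_0\subseteq Q$. Each mode $q$ has a set $E_q\subseteq\mathcal X$, an input $u^q\in[0,1]^m$ and a set $\operatorname{post}(q)\subseteq Q$. We require that every solution of $S^+_\delta$ from $E_q$ with input $u^q$ stays in $\mathcal X$ on $[0,H]$ and ends in $E_{q'}$ for some $q'\in\operatorname{post}(q)$.

A *trajectory of $\mathcal K$* is an infinite concatenation of such solutions along modes $q_0\in Q_0$, $q_{k+1}\in\operatorname{post}(q_k)$. We write $\operatorname{dom}(\mathcal K)=\bigcup_{q\in Q_0}E_q$. Finite-memory controllers on a partition are covered by taking a mode to be a pair of a cell and a memory state.

## III. Local implementation of a supervisor

In this section, local tables implement a rule that reads the whole state but keeps only four bits per subsystem.

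### A. Supervisors

Let $\kappa_j=55\,\omega_j$, $\kappa=\min_j\kappa_j$ and $\omega=\min_j\omega_j$. A *level* is a pair $\ell=(\beta,k)\in\{0,1\}\times\{1,3,6,8\}$. Its velocity is

$$
v_j(x,\ell)=g_j(x)+h_j(x)\beta+(1-2\beta)k\kappa_j . \tag{2}
$$

By Assumption 3, this lies in $[g_j+\kappa_j,\;g_j+h_j-\kappa_j]$. The velocities of $(0,1)$ and $(0,6)$ differ by $5\kappa_j$, so at every $x$ some level has speed $|v_j|\ge1.5\kappa_j$.

A *register* $a_j$ consists of a level and one bit, and thus has 16 values. We write $v_j(x,a_j)$ for the velocity of its level, and $A$ for the set of joint registers. A *supervisor* is any map $\Gamma:\mathcal X'\times A\to A$ such that

$$
|v_j(x,\Gamma_j(x,a))|\ge1.4\kappa_j\qquad\text{for all }x,a,j. \tag{3}
$$

In this section we allow locally finite partitions. They are truncated in the proof of Theorem 7.

**Proposition 1.** *Under Assumptions 1–3, let $\Gamma$ be a supervisor and $\rho>0$. For every sufficiently small $\tau$, there is a local controller with the following property. Each closed-loop trajectory of $S$ admits sampling instants $t_0<t_1<\cdots$, points $\hat x_k\in\mathcal X'$ and registers $a^{-1},a^0,\ldots\in A$ such that, with $t_{-1}=0$, for all $k\ge0$:*

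- **(P1)** *$t_k-t_{k-1}\le\rho$, and $|\pi x(t)-\hat x_k|\le\rho$ on $[t_{k-1},t_{k+1}]$;*
- **(P2)** *$a^k=\Gamma(\hat x_k,a^{k-1})$;*
- **(P3)** *for each $j$ and almost every $t\in[t_k,t_{k+1}]$, $\dot y_j(t)$ is within $0.98\kappa_j$ of $v_j(x(t),a_j^k)$ or of $v_j(x(t),a_j^{k+1})$.*

We refer to $t_k$ as *decision $k$*. The rest of the section proves the proposition.

### B. Construction of the tables

Decrease $\rho$ so that $\chi(2\rho)\le\kappa/50$. Let $G$ be a finite $\rho/8$-net of $\mathcal X'$, and let $\Lambda=G\times A$ be the set of *guesses*. Define

$$
T=\frac{\rho}{8M},\qquad T_0=\frac{T}{4m+4},\qquad L_j=\frac{\kappa T_{j-1}}{5(|\Lambda|+1)},\qquad T_j=\frac{L_j}{3M} \tag{4}
$$

for $j=1,\dots,m$. Both sequences decrease. Take $\tau$ with $6m\tau\le T_m$ and $\chi(2M\tau)\le\omega/20$.

The axis of $y_j$ is labeled at two scales.

- It is cut into *zones* of length $L_j$, labeled cyclically by $\Lambda$. The label at $y_j$ is the guess of subsystem $j$.
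- It is cut into *slots* of length $2.2\,\omega_j\tau$, labeled cyclically by the 48 pairs of a register and a flag in $\{\mathsf{idle},\mathsf{ready},\mathsf{go}\}$. The label at $y_j$ gives the register and flag of subsystem $j$.

Partition every axis into intervals of length at most $\omega\tau/50$. On carrier axes, let the partition refine the slots and the thirds of the zones. Choose a representative in each interval, and let $\tilde x$ denote the resulting quantized state.

Assumption 2 gives two spanning trees rooted at subsystem 1. In the *collecting tree*, each parent observes the carriers of its children. In the *broadcasting tree*, each child observes the carrier of its parent. Let $d_j$ and $e_j$ be the depths of $j$ in these trees. Both are at most $m-1$.

Subsystem $j$, with guess $(\hat x,b)$, *passes* if all the following hold:

- $y_j$ is in the middle third of its zone;
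- its register equals $b_j$;
- $\pi\tilde x$ and $\hat x$ differ by at most $\rho/2$ on each coordinate of $I_j$;
- all its children in the collecting tree have the same guess as $j$ and have flag $\mathsf{ready}$.

Subsystem 1 *fires* when it passes. Any other subsystem fires when its parent in the broadcasting tree has flag $\mathsf{go}$. The next register $a_j'$ and the next flag are defined as follows.

- If $j$ fires, they are $\Gamma_j(\hat x,b)$ and $\mathsf{go}$.
- Otherwise, the flag is $\mathsf{ready}$ if $j$ passes and $\mathsf{idle}$ if not. The register is kept, unless its speed at $\tilde x$ is below $1.2\kappa_j$. In that case it is *repaired*, that is, replaced by a register of speed at least $1.5\kappa_j$ at $\tilde x$.

Slots with the required label have centers $105.6\,\omega_j\tau$ apart. Hence there is $\nu$ with

$$
|\nu-v_j(\tilde x,a'_j)|\le52.8\,\omega_j<\kappa_j
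$$

such that $\tilde y_j+\tau\nu$ is one of these centers. The table outputs

$$
u_j=\frac{\nu-g_j(\tilde x)}{h_j(\tilde x)}\in[0,1].
$$

By Assumption 1, this depends only on the current quantized window.

### C. Correctness

*Proof of Proposition 1.* Step $N$ denotes the sampling instant $N\tau$ and the period that follows it.

*Labels are written correctly.* During a step, $|x(t)-\tilde x|\le2M\tau$, so $|\dot y_j-\nu|\le1.05\,\omega_j$. The carrier ends within $1.07\,\omega_j\tau$ of the chosen center, and hence in the chosen slot. Moreover,

$$
|\dot y_j-v_j(x(t),a_j')|\le(1.05+52.8+0.05)\,\omega_j=0.98\kappa_j. \tag{5}
$$

In particular, for $N\ge0$, subsystem $j$ fires at step $N+e_j$ if and only if the root fires at step $N$.

*The root fires in every time interval of length $T/2$.* Suppose that it does not fire in some such interval. After the first $m$ steps of the interval, no subsystem fires, so registers change only by repair. The state moves by at most $\rho/8$, so each register is then repaired at most once. There is therefore a run of consecutive steps with no change of register, of total duration at least

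$$
\frac{T/2-(2m+2)\tau}{m+1}\ge T_0 .
$$

Let $b$ be the joint register on this run. Choose $\hat x\in G$ within $\rho/8$ of the projected state at its start. Since no repair occurs, $|v_j(x(t),b_j)|\ge1.18\kappa_j$. By (5), every carrier moves monotonically with speed at least $\kappa/5$.

In any subinterval of length $T_{j-1}$, carrier $j$ travels at least $(|\Lambda|+1)L_j$. It thus crosses a whole zone labeled $(\hat x,b)$, and spends a time at least $T_j$ in its middle third. Apply this successively to $j=1,\dots,m$. We obtain an interval of length $T_m\ge6m\tau$ on which every carrier is in the middle third of a zone labeled $(\hat x,b)$.

On that interval, the first three conditions for passing hold for all subsystems. The flag $\mathsf{ready}$ climbs the collecting tree, and the root fires within $m$ steps. This is a contradiction.

*A firing certifies the guess.* Suppose that the root fires at a step $N\ge m$. By induction down the collecting tree, each $j$ passed at step $N-d_j$. Its carrier was then at distance at least $L_j/3\ge6mM\tau$ from the ends of its zone. Its guess is therefore constant at all steps within $4m$ of $N$. The comparisons along the tree show that these guesses all equal one pair $(\hat x,b)$. Since the windows cover all coordinates,

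$$
|\pi x(t)-\hat x|\le\frac\rho2+\frac\rho8+M\big(|t-N\tau|+m\tau\big). \tag{6}
$$

*Decisions.* Let $N_0$ be the first firing of the root at a step at least $m$, and let $N_{k+1}$ be its first firing after step $N_k+2m$. Let $(\hat x_k,b^k)$ be the common guess at step $N_k$. Put

$$
t_k=(N_k+m)\tau,\qquad a^k=\Gamma(\hat x_k,b^k),\qquad a^{-1}=b^0 .
$$

Then $t_k-t_{k-1}\le T/2+(2m+1)\tau\le T$, and (6) gives (P1).

The firings of the root at steps in $[N_k,N_k+2m]$ reach every subsystem by step $N_k+3m$, while the guess is unchanged. They all write $a^k$. By (3) and (P1), these values are not repaired before the writes of $a^{k+1}$. Hence register $j$ equals $a_j^k$ at all steps $N$ with

$$
N_k+e_j<N\le N_{k+1}+e_j .
$$

This range contains the step $N_{k+1}-d_j$, at which $j$ passes. Thus $b^{k+1}=a^k$, which is (P2). Together with (5), the same range gives (P3). ∎

## IV. Reproducing a centralized controller

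Fix a centralized controller $\mathcal K$ and $\varepsilon>0$. We may decrease $\varepsilon$ so that $\mathcal X+\varepsilon\mathbb B\subset\operatorname{int}\mathcal X'$. We first rewrite $\mathcal K$ as a finite graph of short moves with extreme inputs. We then store the current vertex of that graph in the position of $(y_1,y_2)$.

### A. Stages

Choose the following positive parameters in order:

- $D\le\varepsilon/4$ with $D/H+\chi(2D)\le\delta/4$;
- $\Delta\le D/4$ with $\chi(\Delta)\le\min(\delta/8,\kappa/200)$;
- an integer $P\ge2$ with $\max_{j,x}h_j(x)/P\le\delta/4$;
- a multiple $W$ of $P$ such that $\theta=H/W$ satisfies $MP\theta\le\Delta/8$;
- $\eta\le\min(\Delta/20,\;\delta\theta/40,\;M\theta)$.

Put $\theta'=\eta/M\le\theta$. For each mode $q$, choose $\beta^{q,0},\dots,\beta^{q,P-1}\in\{0,1\}^m$ whose mean is within $1/P$ of $u^q$.

A *stage* is a triple $r=(q,i,\xi)$ with $0\le i<W$ and $\xi\in\eta\mathbb Z^n$. Write $\xi_r=\xi$ and $\beta_r=\beta^{q,\,i\bmod P}$. The stage is *initial* if $q\in Q_0$, $i=0$ and $\xi\in E_q+D\mathbb B$. A grid point $\xi'$ is *admissible* for $r$ if

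$$
\frac{\xi'-\xi_r}{\theta}\in F^+(\xi_r,\beta_r)+\frac\delta4\mathbb B. \tag{7}
$$

If $i<W-1$, such a point gives the successor $(q,i+1,\xi')$. If $i=W-1$, it gives all successors $(q',0,\xi')$ with $q'\in\operatorname{post}(q)$ and $\xi'\in E_{q'}$.

Let $R$ be the set of stages reachable from initial ones. We include two distinct copies of each initial stage, with the same data and successors.

**Lemma 2.** *The set $R$ is finite, and $\xi_r\in\mathcal X+2D\mathbb B$ for $r\in R$. Every admissible point of a stage in $R$ gives a successor. For each infinite path $r_0,r_1,\ldots$ from an initial stage, there is a trajectory $x^+$ of $\mathcal K$ with*

$$
|x^+(t)-\xi_{r_i}|\le2D\qquad\text{for }t\in[i\theta,(i+1)\theta].
$$

*Proof.* Consider successive admissible points $\xi^0,\dots,\xi^W$ in mode $q$, and $e\in E_q$ with $|e-\xi^0|\le D$. Interpolate linearly the points $\xi^0,\xi^P,\xi^{2P},\dots$ at times $0,P\theta,2P\theta,\dots$, and add $(1-t/H)(e-\xi^0)$. Call the result $x^+$.

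On each block of $P$ moves, $x^+$ is within $D+MP\theta\le2D$ of all the points of the block. Average (7) over the block. Since $F^+$ is convex-valued and affine in $u$,

$$
\dot x^+\in F^+(x^+,u^q)+\Big(\frac\delta4+\chi(2D)+\frac DH+\frac\delta4\Big)\mathbb B .
$$

So $x^+$ solves $S^+_\delta$ from $e$. It stays in $\mathcal X$, and $\xi^W=x^+(H)$ belongs to some $E_{q'}$ with $q'\in\operatorname{post}(q)$.

Admissible points always exist because $\eta\le\delta\theta/4$, so shorter sequences can be completed. All the claims follow by induction on the periods, with $e=\xi^0$ in every period after the first. ∎

### B. Storing the stage in two carriers

Fix $r\in R$ and $j$. Evaluate (2) at $\xi_r$, with $\beta=(\beta_r)_j$, for $k=2$ and $k=7$. One of the two values, denoted $c_j^r$, has modulus at least $2.5\kappa_j$. The two adjacent levels have velocities $c_j^r\pm\kappa_j$ at $\xi_r$. We call them the *upper* and *lower levels of $r$*.

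Suppose that $|x-\xi_r|\le\Delta$ and that $\dot y_j$ is within $0.98\kappa_j$ of the velocity of one of these levels. Then

$$
0.015\kappa_j\le\pm(\dot y_j-c_j^r)\le1.985\kappa_j, \tag{8}
$$

with the sign $+$ for the upper level. In particular, $\dot y_j$ has the sign of $c_j^r$, and $|\dot y_j|\ge\kappa/2$. If this holds for all $j$, then $8.98\kappa_j\le500\,\omega_j$ gives

$$
\dot x\in F^+(x,\beta_r). \tag{9}
$$

Choose pairwise nonparallel vectors $p^r\in\mathbb R^2$, $r\in R$, with $|p_j^r-c_j^r|\le0.01\kappa_j$. Define the 1-Lipschitz linear forms

$$
\psi_r(x)=\frac{p_2^ry_1-p_1^ry_2}{|p_1^r|+|p_2^r|}.
$$

The numerator of $\dot\psi_r$ equals $p_2^r(\dot y_1-p_1^r)-p_1^r(\dot y_2-p_2^r)$. By (8), one choice of upper or lower levels for subsystems 1 and 2 makes $\psi_r$ increase. The opposite choice makes it decrease.

For $r\ne r'$, the coordinate $y_1$ is a linear combination of $\psi_r$ and $\psi_{r'}$. Since $R$ is finite, there is $\mu>0$ with the following property.

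> **(C)** If $y_1$ changes by at least $\kappa\theta'/10$, then for any $r\neq r'$, one of $\psi_r,\psi_{r'}$ changes by more than $\mu$.

The *rails* of $r$ are the level sets on which $\psi_r\in o_r+\mu\mathbb Z$. Choose the offsets $o_r$ so that no point lies on rails of three different stages. This is possible because any three of the forms satisfy a linear relation, so only countably many hyperplanes of offsets must be avoided. Put

$$
d_r(x)=\operatorname{dist}(\psi_r(x),o_r+\mu\mathbb Z),\qquad R_s(x)=\{r\in R\mid d_r(x)\le s\}.
$$

By compactness, there is $0<\sigma<\mu/8$ such that $|R_{4\sigma}(x)|\le2$ on $\mathcal X'$. Decrease $\sigma$ so that

$$
\mathcal N=\{x\in\mathcal X\mid R_{3\sigma}(x)\neq\emptyset\}
$$

has Lebesgue measure at most $\varepsilon$. Fix a total order on $R$.

We call the bit of register 1 the *choice bit*, and that of register 2 the *lock bit*. The supervisor $\Gamma(\hat x,a)$ applies three rules.

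1. **Read.** If the lock bit is 1 and $R_{3\sigma}(\hat x)\ne\emptyset$, read its least element $r$ if the choice bit is 0, and its greatest element otherwise. Retain $r$ if $d_r(\hat x)\le2\sigma$ and $|\hat x-\xi_r|\le\Delta/2$. In all other cases, retain nothing.
2. **Advance.** The candidates are the successors of the retained stage, or the initial stages if nothing was retained. If some candidate $r'$ satisfies $|\hat x-\xi_{r'}|\le3\eta$ and $d_{r'}(\hat x)\le\sigma$, *enter* the least such candidate. The *current stage* is the entered one, or else the retained one, if any.
3. **Write.** If there is a current stage $r$, set the lock bit to 1, and set the choice bit to 0 exactly when $r=\min R_{4\sigma}(\hat x)$. Use levels of $r$, with those of subsystems 1 and 2 chosen to move $\psi_r$ toward the rail nearest to $\hat x$. If there is no current stage, set the lock bit to 0. In that case keep each level of speed at least $1.4\kappa_j$ at $\hat x$, and replace the others by levels of speed at least $1.5\kappa_j$.

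Any remaining choices are fixed arbitrarily. Condition (3) holds, so we apply Proposition 1 with

$$
\rho\le\min(\sigma/4,\;\eta,\;\theta'/4).
$$

The next four lemmas concern any resulting closed-loop trajectory. In each of them the state lies in $\mathcal X+\varepsilon\mathbb B$, so $\pi$ can be omitted from (P1). Note that $|\hat x_{k+1}-\hat x_k|\le2\rho$.

**Lemma 3.** *If $r$ is current at decision $k$, then $r$ is read at decision $k+1$.*

*Proof.* Since $d_r(\hat x_k)\le2\sigma$, we have $r\in R_{3\sigma}(\hat x_{k+1})\subseteq R_{4\sigma}(\hat x_k)$. If the first set has two elements, the two sets are equal, and the choice bit selects $r$. ∎

**Lemma 4.** *If $r$ is entered at decision $k$ and remains current through decision $l$, then $d_r(\hat x_{l+1})\le2\sigma$.*

*Proof.* Let $i$ be the last index in $[k,l]$ with $d_r(\hat x_i)\le\sigma$. The claim is immediate if $i=l$.

Otherwise, the points $\hat x_{i+1},\dots,\hat x_l$ have $d_r\in(\sigma,2\sigma]$, and consecutive ones are at most $\sigma/2$ apart. They lie on the same side of the same rail. These decisions therefore select the same levels for subsystems 1 and 2. By (P3), $\psi_r(x(t))$ moves in the direction of that rail on $[t_{i+1},t_l]$.

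Since $|x(t_{i+1})-\hat x_i|\le\rho$, we get $d_r(\hat x_l)\le\sigma+2\rho$. Hence $d_r(\hat x_{l+1})\le\sigma+4\rho\le2\sigma$. ∎

**Lemma 5.** *If $r$ is entered at time $t_k$, then the next stage entered is a successor of $r$. It is entered by time $t_k+\theta+\theta'$, and $|x(t)-\xi_r|\le\Delta$ until then.*

*Proof.* We have $|x(t_k)-\xi_r|\le4\eta$. Up to time $t_k+\theta+\theta'$, the state and the decision points stay within $6\eta+M\theta<\Delta/2$ of $\xi_r$. By Lemmas 3 and 4, $r$ is retained at each of these decisions until a successor is entered.

Suppose that none is entered. Let $t_l$ be the last decision not later than $t_k+\theta+\theta'$. Then $t_l\ge t_k+\theta+3\theta'/4$, and (8) and (9) hold on $[t_k,t_l]$.

Choose a grid point $\xi'$ within $\eta$ of $x(t_k+\theta)$. Integrating (9) gives

$$
\frac{\xi'-\xi_r}{\theta}\in F^+(\xi_r,\beta_r)+\Big(\chi(\Delta)+\frac{5\eta}{\theta}\Big)\mathbb B .
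$$

So $\xi'$ is admissible, and Lemma 2 provides a successor $r'$ with $\xi_{r'}=\xi'$. Its counter differs from that of $r$, so $r'\ne r$.

On $[t_k+\theta,t_l]$, the state is within $2\eta$ of $\xi'$, and $y_1$ changes by at least $3\kappa\theta'/8$. The form $\psi_r$ stays within $3\sigma$ of one rail, so it changes by less than $\mu$. By (C), the state meets a rail of $r'$. The first decision at or after that time sees $d_{r'}\le\rho$ and a distance at most $3\eta$ to $\xi'$. A successor is then entered, which is a contradiction. ∎

**Lemma 6.** *If there is no current stage at decision $k$ and $x(t_k)\in\operatorname{dom}(\mathcal K)+2\Delta\mathbb B$, then an initial stage is entered by time $t_k+\theta'$.*

*Proof.* Choose a grid point $\xi$ within $\eta$ of $x(t_k)$. Since $2\Delta+\eta\le D$, it is the point of an initial stage, which has two copies $r$ and $r'$. The state stays within $2\eta$ of $\xi$ for a time $\theta'$.

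Suppose that nothing is entered in that time. The level of subsystem 1 then changes at most once, because its speed cannot fall from $1.5\kappa_1$ to $1.4\kappa_1$. It is therefore constant between two decisions that are at least $(\theta'-2\rho)/2\ge\theta'/4$ apart. On that interval, (P3) shows that $y_1$ is monotone with speed at least $0.4\kappa$. By (C), the state meets a rail of $r$ or $r'$. As in Lemma 5, a stage is entered, which is a contradiction. ∎

### C. Main result

**Theorem 7.** *Under Assumptions 1–3, let $\delta,\varepsilon>0$ and let $\mathcal K$ be a centralized symbolic controller for $S_\delta^+$. For every sufficiently small $\tau$, there exist a local controller of period $\tau$ and a set $\mathcal N$ of measure at most $\varepsilon$ with the following property.*

*For every closed-loop trajectory $x$ of $S$ with $x(0)\in\operatorname{dom}(\mathcal K)$, there are a trajectory $x^+$ of $\mathcal K$ and a continuous, nondecreasing, unbounded map $\varphi:[0,\infty)\to[0,\infty)$ such that*

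$$
|x(t)-x^+(\varphi(t))|\le\varepsilon\qquad\text{for all }t\ge0. \tag{10}
$$

*If $x(0)\notin\mathcal N$, then $\varphi(0)=0$.*

*Proof.* Use the controller constructed above. We first show that some stage is entered.

The initial registers are arbitrary, so decision 0 may retain a stage $r$ that was never entered. By Lemma 3, this stage stays current until it is dropped or a successor is entered. Meanwhile the state stays within $\Delta/2+\rho$ of $\xi_r$, and $y_1$ is monotone with speed at least $\kappa/2$. This phase therefore ends in finite time, with the state within $2\Delta$ of $x(0)$ throughout.

At the end of this phase, or at decision 0 if there is no such phase, either a stage is entered or Lemma 6 applies. So a first stage $r_0$ is entered at some time $s_0$, and $|x(t)-x(0)|\le3\Delta$ on $[0,s_0]$. In particular, $|x(t)-\xi_{r_0}|\le7\Delta$ on that interval.

Lemma 5 now gives an infinite path $r_0,r_1,\ldots$, entered at times $s_0<s_1<\cdots$, with $|x(t)-\xi_{r_i}|\le\Delta$ on $[s_i,s_{i+1}]$. These times are distinct sampling instants, so they tend to infinity.

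Since $r_0\in R$, it is reached from an initial stage by a path of some length $i_0$. Apply Lemma 2 to the concatenated path to obtain $x^+$. Let $\varphi(s_i)=(i_0+i)\theta$, with $\varphi$ affine between these times and constant on $[0,s_0]$. The error in (10) is at most $7\Delta+2D\le\varepsilon$.

If $x(0)\notin\mathcal N$, then $d_r(\hat x_0)>2\sigma$ for every $r$, so decision 0 retains nothing. Hence $r_0$ is initial, and we take $i_0=0$.

Finally, all these trajectories stay in $\mathcal X+\varepsilon\mathbb B\subset\operatorname{int}\mathcal X'$. Merging the intervals that lie outside the sides of $\mathcal X'$ makes the partitions finite and does not change these trajectories. ∎

**Remark 1.** The possibility $\varphi(0)>0$ reflects the absence of memory. A state reached at a later sampling instant is also an initial state, and a table cannot tell the two situations apart.

## V. Comparisons

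### A. Specifications

For $Y\subseteq\mathcal X$ and $H>0$, let $Z^*$ be the maximal centralized safety domain of $S^+_\delta$ with period $H$. This is the largest set $Z$ such that each point of $Z$ has an input for which all solutions stay in $Y$ on $[0,H]$ and end in $Z$. It involves no partition and no bound on memory.

**Corollary 8.** *Under Assumptions 1–3, suppose that $Y+\varepsilon\mathbb B\subseteq\mathcal X$. Then some local controller keeps every trajectory of $S$ starting in $Z^*$ inside $Y+2\varepsilon\mathbb B$.*

*Proof.* Choose $0<d\le\varepsilon$ with $d/H+\chi(d)\le\delta/2$. Cover $Z^*$ by finitely many sets $E_q=Z^*\cap(x_q+d\mathbb B)$ with $x_q\in Z^*$, and let $u^q$ be a safe input at $x_q$.

If $x$ solves $S^+_{\delta/2}$ from $E_q$ with input $u^q$, then $x(t)+(1-t/H)(x_q-x(0))$ solves $S^+_\delta$ from $x_q$ and has the same endpoint. Hence $x$ stays in $Y+\varepsilon\mathbb B$ and ends in $Z^*$. Apply Theorem 7 with margin $\delta/2$ and $\operatorname{post}(q)=Q_0=Q$. ∎

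Next, consider formulas built from atoms "$x\in Y$" by conjunction, disjunction, until and release, interpreted in continuous time. This is linear temporal logic without the next operator, in positive normal form. Let $\phi^\varepsilon$ be obtained from $\phi$ by replacing each atom $Y$ with $Y+\varepsilon\mathbb B$.

**Corollary 9.** *In Theorem 7, suppose that all trajectories of $\mathcal K$ satisfy $\phi$. Then all local closed-loop trajectories from $\operatorname{dom}(\mathcal K)\setminus\mathcal N$ satisfy $\phi^\varepsilon$. If the trajectories of $\mathcal K$ satisfy $\phi$ at all times, the conclusion holds on all of $\operatorname{dom}(\mathcal K)$. This includes safety, recurrence and persistence.*

*Proof.* We show by induction on $\phi$ that if $x^+$ satisfies $\phi$ at $\varphi(t)$, then $x$ satisfies $\phi^\varepsilon$ at $t$. For atoms, this is (10), and the Boolean cases are immediate.

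For until, lift a witness $s\ge\varphi(t)$ to the least $t'\ge t$ with $\varphi(t')=s$. Then $\varphi$ maps $[t,t')$ into $[\varphi(t),s)$. For release, use the fact that each point of $[\varphi(t),\varphi(t'))$ has a preimage in $[t,t')$. The result is the case $t=0$. ∎

### B. Decompositions

By Theorem 7, once Assumptions 1–3 hold, larger windows, memory and communication can together gain at most a constant factor on the carrier disturbances, up to arbitrarily small margins. We now show that neither connectivity nor actuator authority can be dropped.

**Proposition 10.** *In each of the following cases, Corollary 8 fails for some system, whatever factor replaces 500 in $F^+$, and even if the local controllers have unbounded memory:*

1. *the windows are any covering family with $y_j\in I_j$ that violates Assumption 2, while Assumptions 1 and 3 hold;*
2. *the windows have any given radius $\varrho\ge1$ on a path, Assumptions 1 and 2 hold, and Assumption 3 is weakened to $h_j\ge2\omega_j$.*

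*Proof.* In the first case, there is a nonempty proper set $J$ of subsystems whose windows contain no carrier outside $J$. Take $j\in J$ and $i\notin J$. Let $f$ be odd and continuous, with $|f|\le1$, $f=1$ on $[1/2,3]$ and $f=0$ on $[4,\infty)$. On $\mathcal X=[-7,7]^n$, consider

$$
\dot y_i=f(y_i)+u_i-\tfrac12+w_i,\qquad \dot y_k=8u_k-4+w_k\ \ (k\neq i),\qquad \dot z=-z .
$$

Let $Y$ be defined by $|y_i|\le5$, $|y_i-y_j|\le1$, and a bound 1 on the moduli of the remaining coordinates. Use extreme inputs to push $y_j$ toward $y_i$ and the other carriers toward 0. Near each face of $Y$, the velocity then points strictly inward. So $Z^*=Y$ when $H$, $\delta$ and the multiplied disturbance bounds are small. For any given factor, this is achieved by taking the $\omega_k$ small.

Now start from $y_i=1$ or from $y_i=-1$, with all other coordinates zero and $w=0$. The subsystems in $J$ have identical observations in both runs, so $y_j$ is the same in both. At time 4, we have $y_i\ge3$ in one run and $y_i\le-3$ in the other. Thus $|y_i-y_j|\ge3$ in one of them, which is outside $Y+2\varepsilon\mathbb B$ for $\varepsilon<1/2$.

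In the second case, take $n=m=\varrho+2$, $i=1$ and $j=m$. Keep the equations of $y_1$ and $y_m$, and for $1<k<m$ use

$$
\dot y_k=-y_k+\omega_k(2u_k-1)+w_k .
$$

Again $Z^*=Y$. The disturbance can keep all intermediate carriers at zero, and subsystem $m$ does not observe $y_1$. The same two runs give the conclusion. ∎

### C. Complexity

By (4), the sampling period must satisfy

$$
\tau\le\frac{T_0}{6m}\left(\frac{\kappa}{15M(|\Lambda|+1)}\right)^m,
$$

where $|\Lambda|$ is exponential in $n$. The partitions have a mesh of order $\omega\tau$ and are assumed to be read exactly. The complexity of the centralized controller is thus paid for in sampling rate and sensor resolution, while the windows and the disturbance factor stay fixed.

The tables also rely on each other's behavior. They need not be found by the algorithm of [1], in which each subsystem treats the other inputs as adversarial. We do not claim that their safety domain is an intersection of constraints on windows.

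## VI. Illustration

Consider the continuous time counterpart of the circular building of [1], with $n\ge3$ rooms and normalized inputs:

$$
\dot y_j=\alpha(y_{j+1}+y_{j-1}-2y_j)+\beta(T_e-y_j)+0.6\,\gamma(T_h-y_j)u_j+w_j .
$$

Here $\alpha,\beta,\gamma$ are the conduction factors, and $T_e,T_h$ are the outside and heater temperatures. The windows $I_j=\{y_{j-1},y_j,y_{j+1}\}$ of [1] satisfy Assumptions 1 and 2. With $\gamma=0.09$, $T_h=50$ and temperatures at most 24 on $\mathcal X'$, Assumption 3 holds for $\omega_j\le2.8\cdot10^{-3}$, whatever the number of rooms.

The model in [1] has no disturbance. In that case the $\omega_j$ can be taken arbitrarily small, and the factor 500 is absorbed in the margin $\delta$. By Corollary 8, tables reading three rooms then recover the entire centralized safety domain for any positive margin, up to an arbitrarily small enlargement of the safe set. By Corollary 9, they also reproduce, with the same tolerance, any robust centralized symbolic controller that makes the building visit several global temperature patterns infinitely often.

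## VII. Conclusion

We have shown that, for networks satisfying Assumptions 1–3, memoryless tables on overlapping windows reproduce every robust centralized symbolic controller, provided that sampling and quantization are fine enough. The loss in tolerated disturbance is bounded by a universal constant. If the windows are not strongly connected, no such constant exists.

We have not optimized the constant, and we do not know whether the disturbance factor can be brought down to 1. The optimal trade-off between window size, sampling period and sensor resolution also remains open.
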